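# Optimal Stability Exponents for Laplace and Dirac Surface Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Surface Networks process signals on a triangle mesh by alternating a differential operator, either the cotangent Laplacian or the Dirac operator, with a pointwise nonlinearity. Kostrikov, Jiang, Panozzo, Zorin and Bruna stated resolution-independent Hölder bounds for the Laplace model in terms of the smoothness of its feature maps, and left the Dirac model open.

We determine the optimal exponents for both models with monotone nonlinearities. A layer of order $m$ whose output has smoothness $s$ multiplies the exponent by $s/(s+m)$, where interpolation gives only $(s-m)/s$. This holds for all $s>1$ in the Laplace model, and fails there at $s=1$. It holds for all $s\ge1$ in the Dirac model. The bounds cover changes of input, deformations and remeshing. ReLU networks of every depth attain the first two exponents, and attain the third up to a factor independent of depth.

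## 1 Introduction

A network on a mesh should be insensitive to small changes of the signal, the shape and the triangulation. For Surface Networks [1] this is delicate, because the operators in their layers become unbounded as the mesh is refined. Theorem 4.2 of [1] addresses the difficulty by assuming that the feature maps are smooth. If the $k$-th Laplacian coefficient of the $r$-th feature map is $O(k^{-\beta_r})$, it asserts that Laplace networks are stable with Hölder exponent $\prod_r(\beta_r-1)/(\beta_r-1/2)$.

That proof interpolates the *input* of each layer between two Sobolev norms. We use the *output* instead. When the nonlinearity is monotone, the difference of two outputs has the sign of the difference of the pre-activations. If the outputs are smooth and far apart, this sign is constant on sizeable balls. On such a ball, the differential operator can be moved onto a test function.

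The contributions are the following.

- We prove stability of Laplace networks with the factor $(\beta-1/2)/(\beta+1/2)$ per layer, for every $\beta>1$.
- We prove resolution-independent stability of Dirac networks to input perturbation, deformation and remeshing.
- We prove matching lower bounds at every depth. The factor stated in [1] is smaller than the optimal one for $\beta<3/2$, and cannot hold for $\beta>3/2$.
- For $\beta>2$ we obtain the same factor per layer for every non-expansive nonlinearity, monotone or not.

## 2 Related Work

The closest result is Theorem 4.2 of [1], which we compare with ours in Section 4. Later stability and transferability theory mostly concerns band-limited signals, bounded spectral filters, or constants that depend on the norm of the operator [2, 3, 4]. Koke et al. [5] show that standard graph networks are discontinuous across resolutions, and restore continuity by propagating with heat kernels or resolvents. We keep the unbounded layers of [1].

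We use the surface finite element estimates of Dziuk [6]. Hildebrandt, Polthier and Wardetzky [7] show that the cotangent Laplacian converges weakly, but in general not in $L^2$. Our proofs need only weak consistency. The quaternionic Dirac operator is due to Crane, Pinkall and Schröder [8]. Wasserman [9] proves convergence for linear problems involving a different operator, the Hodge–Dirac operator.

Combettes and Pesquet [10] exploit the firm non-expansiveness of activations, inequality (4) below, to bound Lipschitz constants of networks with bounded layers. That a smooth function with a dense set of zeros is small is the principle behind sampling inequalities [11]. We also use Widman's hole-filling argument [12] and a logarithmic estimate in the manner of Brezis and Gallouet [13].

## 3 Surface Networks

Fix a smooth closed connected surface $S\subset\mathbb R^3$, a closed tubular neighborhood of it, and $\Lambda\ge1$. A triangle mesh $\mathcal M$ in this neighborhood is *regular of size $h$* if:

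- the closest-point projection $\mathcal M\to S$ is a $\Lambda$-bi-Lipschitz homeomorphism;
- every triangle has inradius at least $h/\Lambda$ and projects to a set of diameter at most $h/10$.

Meshes are regular unless stated otherwise. Let $d(S,\mathcal M)$ be the supremum over $\mathcal M$ of the distance to $S$ plus the deviation between unit normals. It is $O(h)$ when the vertices lie on $S$.

A map $\tau:\mathbb R^3\to\mathbb R^3$ deforms a mesh by moving its vertices. We identify $\mathcal M$ with $S$ by projection, and $\tau(\mathcal M)$ with $\mathcal M$ by the piecewise affine map. Signals are then functions on $S$, constant on barycentric dual cells (vertex signals) or on triangles (face signals). We write $\|\cdot\|$ for the $L^2(S)$ norm and $\langle\cdot,\cdot\rangle$ for the area-weighted inner product of the mesh. The *energy* of a signal is given by
$$\|x\|_E^2=\|x\|^2+\sum_{i\sim j}|x_i-x_j|^2,$$
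where the sum runs over adjacent vertices or adjacent faces. Throughout, $\rho:\mathbb R\to\mathbb R$ is non-expansive and acts entrywise.

### 3.1 Laplacian Surface Networks

Let $\Delta\ge0$ be the cotangent Laplacian with barycentric masses. The network $\Phi_\Delta(x;\mathcal M)=x^R$ is defined by $x^0=x$ and
$$x^r=\rho(A_r\Delta x^{r-1}+B_rx^{r-1}),\qquad 1\le r\le R.\tag{1}$$

### 3.2 Dirac Surface Networks

Identify $\mathbb R^3$ with the imaginary quaternions. For a vertex $j$ of a face $f$, put $D_{fj}=-e_j/(2|f|)$, where $e_j$ is the oriented opposite edge and $|f|$ is the area. Let $D^*$ be the area-weighted adjoint. Both operators act on real channels grouped in fours.

The input $x=(x^{-1},x^0)$ consists of a face signal and a vertex signal. The network $\Phi_D(x;\mathcal M)=x^R$ is defined by
$$x^r=\rho(A_rL_rx^{r-1}+B_rx^{r-2}),\qquad L_r=D\ \ (r\text{ odd}),\quad L_r=D^*\ \ (r\text{ even}).\tag{2}$$
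Two of these layers form one layer in [1].

## 4 Stability of Surface Networks

We measure smoothness by spectral tails:
$$|x|_s=\sup_{N\ge1}N^s\,\big\|\mathbf 1_{[N^2,\infty)}(1+\Delta)\,x\big\|.\tag{3}$$
For functions on $S$ we use the Laplace–Beltrami operator $\Delta_S$ in (3). Fix $K>0$ and let $s>1$.

- A vertex signal is *$s$-smooth in the spectral sense* if $|x|_s\le K$.
- A signal is *$s$-smooth in the sampled sense* if it consists of the values, at the vertices or barycenters, of a function $f$ on $S$ with $|f|_s\le K$.
- A signal is *$1$-smooth* if $\|x\|_E\le K$.

On a regular mesh, the min–max principle gives $1+\lambda_k\simeq k$ for the eigenvalues of $\Delta$. Coefficient decay at rate $\beta$, as assumed in [1], therefore implies spectral smoothness $s=2\beta-1$. The bound on $\|\Delta x\|$, also assumed there, implies $s=2$.

Each statement below compares two runs of one network, under the following hypothesis.

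**(H)** The inputs have energy at most $K$. For $1\le r\le R$, the $r$-th feature maps of both runs are $s_r$-smooth in the same sense.

Constants may depend on $S,\Lambda,K$, the $s_r$ and the network. They do not depend on the meshes, the signals or the deformation. The threshold $\delta_0>0$ depends only on $\Lambda$.

**Theorem 4.1.** *Let $\rho$ be nondecreasing and assume (H) with all $s_r>1$. Put $\theta_r=s_r/(s_r+2)$ and $\Pi=\prod_{r=2}^R\theta_r$. In (a) and (b), assume $d(S,\mathcal M)\le\Lambda h$.*

*(a)* $\ \|\Phi_\Delta(x;\mathcal M)-\Phi_\Delta(x';\mathcal M)\|\le C\|x-x'\|^{\theta_1\Pi}.$

*(b) If $\delta=\sup\|\nabla\tau\nabla\tau^*-\mathbf 1\|\le\delta_0$, then*
$$\|\Phi_\Delta(x;\mathcal M)-\Phi_\Delta(x;\tau(\mathcal M))\|\le C\delta^{\frac{s_1}{s_1+1}\Pi}.$$

*(c) Let $\mathcal M,\mathcal M'$ have sizes $h,h'$, and put $\kappa=h+h'+d(S,\mathcal M)+d(S,\mathcal M')$. If $x,x'$ are samples of $\bar x$ with $\|\bar x\|_{H^2(S)}\le K$, then*
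$$\|\Phi_\Delta(x;\mathcal M)-\Phi_\Delta(x';\mathcal M')\|\le C\kappa^{\frac{s_1}{s_1+1}\Pi}.$$

The theorem covers ReLU and the ELU nonlinearity used in the experiments of [1]. Monotonicity enters through
$$(\rho(z)-\rho(z'))^2\le(\rho(z)-\rho(z'))(z-z').\tag{4}$$

One case has a short proof. Let $v$ and $u$ be the input and output differences of a layer on a single mesh. By (4),
$$\|u\|^2\lesssim\langle u,A\Delta v+Bv\rangle\lesssim(\|\Delta u\|+\|u\|)\,\|v\|.$$
For spectral smoothness $s>2$ we have $\|\Delta u\|\lesssim N^2\|u\|+N^{2-s}$ for all $N\ge1$. Hence $\|\Delta u\|\lesssim\|u\|^{1-2/s}$, and $\|u\|\lesssim\|v\|^{s/(s+2)}$. The same holds with $s=2$ if $\|\Delta u\|$ is bounded. In these cases, (a) holds in the area-weighted norm on *every* non-degenerate mesh, regular or not.

**Theorem 4.2.** *Let $\rho$ be nondecreasing and assume (H) with all $s_r\ge1$. Put $\theta_r=s_r/(s_r+1)$ and $\Pi=\prod_{r=2}^R\theta_r$.*

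*(a)* $\ \|\Phi_D(x;\mathcal M)-\Phi_D(x';\mathcal M)\|\le C\|x-x'\|^{\theta_1\Pi}.$

*(b) If $\delta=\sup\|\nabla\tau-\mathbf 1\|\le\delta_0$, then $\|\Phi_D(x;\mathcal M)-\Phi_D(x;\tau(\mathcal M))\|\le C\delta^{\Pi}$.*

*(c) In the setting of Theorem 4.1(c), $\|\Phi_D(x;\mathcal M)-\Phi_D(x';\mathcal M')\|\le C\kappa^{\Pi}$.*

The endpoint $s_r=1$ matters on faces. Applying $D$ to samples of a smooth function gives a signal of bounded energy, but generally with an $O(h)$ oscillation from one face to the next.

**Theorem 4.3.** *There is a surface $S$ with the following properties. Let $R\ge1$ and $s_1=\dots=s_R=s$, with $s>1$ for the Laplace model and $s\ge1$ for the Dirac model. Write $\theta$ for the common value of the $\theta_r$. All the examples below are ReLU networks of width $O(R)$ with fixed weights.*

*(a) The exponents in Theorems 4.1(a) and 4.2(a) cannot be increased. In the Laplace example, for any given $\beta<(s+1)/2$, all inputs and feature maps can be taken to have $k$-th coefficient $O(k^{-\beta})$, uniformly.*

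*(b) The exponents in Theorems 4.1(b) and 4.2(b) cannot be increased.*

*(c) For $s\ge2$, neither Theorem 4.1(c) nor 4.2(c) holds with an exponent larger than $2\theta^{R-1}$.*

*(d) At $s=1$, a single Laplace layer has no resolution-independent modulus of continuity under (H).*

The table compares the factors per layer in Theorem 4.1(a) with those of [1].

| | factor | $\beta=5/4$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|---|
| stated in [1] | $(2\beta-2)/(2\beta-1)$ | $1/3$ | $2/3$ | $4/5$ |
| given by the argument of [1] | $(2\beta-3)/(2\beta-1)$ | none | $1/3$ | $3/5$ |
| Theorem 4.1 (optimal) | $(2\beta-1)/(2\beta+1)$ | $3/7$ | $3/5$ | $5/7$ |

The first two rows differ because of the last step of Lemma C.1 in [1]. If $\lambda_k\simeq k^\gamma$, the cutoff chosen there gives $\epsilon^{2-2\gamma/(\beta-1/2)}$. The factor $2\gamma$ is omitted in [1], and $\gamma=1$ on a surface. Theorem 4.3(a), with $s$ slightly above $2\beta-1$, shows that the stated bound fails for $\beta>3/2$ at large depth. For $\beta<3/2$, the additional bound on $\|\Delta x^r\|$ assumed in [1] raises our factor to $1/2$.

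Monotonicity cannot simply be dropped. On a square grid of step $h$, take $x=h^2(-1)^{i+j}\zeta$ with $\zeta\ge0$ a smooth bump. Then $x\to0$ and $\|\Delta x\|$ stays bounded, while $|\Delta x|$ is uniformly smooth and of order one. With more smoothness, dropping monotonicity costs a single factor, whatever the depth.

**Proposition 4.4.** *Let $\rho$ be any non-expansive function. Suppose the inputs and feature maps of both runs are $s$-smooth in the spectral sense, with $s>3$. Then the three bounds of Theorem 4.1 hold with exponent $c\,(s/(s+2))^R$, where $c>0$ depends only on $S,\Lambda,s$.*

Finally, we take the vertex coordinates $V$ as input. Unlike Corollary 4.3 of [1], the next bound involves no second derivative of $\tau$.

**Corollary 4.5.** *Under the assumptions of Theorem 4.1(b) or 4.2(b), with zero face input in the Dirac case,*
$$\|\Phi(V;\mathcal M)-\Phi(\tau(V);\tau(\mathcal M))\|\le C\|\tau-\mathrm{id}\|_{C^1}^{\theta_1\Pi}.$$

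## 5 Conclusions

For monotone nonlinearities and constant smoothness $s$, a differential layer of order $m$ costs exactly the factor $s/(s+m)$. The exponent therefore decays exponentially with depth in the worst case. For remeshing, the optimal exponent is determined only up to a factor of at most $3$, for $s\ge2$. We also do not know whether the lower bounds persist at bounded width.

As in [1], smoothness of the hidden features is a hypothesis. For ReLU it cannot be deduced from smoothness of the input. If $x$ equals the coordinate $p_1$ on a square grid containing the line $p_1=0$, then $\|\rho(-\Delta\rho(x))\|\gtrsim h^{-1/2}$.

## A The Laplace and Dirac Operators

Let $\mu$ be the area measure of the mesh and put $d=d(S,\mathcal M)$. For a vertex signal $x$, let $\tilde x$ be its piecewise affine extension. For a face signal, first average over the faces around each vertex. For a function $f$ on $S$, let $\hat f$ be the signal of its samples.

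We use the standard finite element estimates [6, 14]
$$\begin{gathered}\|x-\tilde x\|\lesssim h\|x\|_E,\qquad\|\tilde x\|_{H^1}\lesssim\|x\|_E\lesssim h^{-1}\|x\|,\\ \|f-If\|+h\|\nabla(f-If)\|\lesssim h^2\|f\|_{H^2},\end{gathered}\tag{5}$$
where $If$ is the piecewise affine interpolant. For vertex signals, $x$ and $\tilde x$ have comparable $L^2$ norms on each triangle. The metrics, area elements and gradients of $\mathcal M$ and $S$ have relative difference $O(d)$. The metrics and area elements of $\mathcal M$ and $\tau(\mathcal M)$ differ by $O(\delta)$, since edge lengths change by a factor $1+O(\delta)$.

Since $\langle\Delta x,\psi\rangle=\int_{\mathcal M}\nabla\tilde x\cdot\nabla\tilde\psi\,d\mu$, these facts give
$$\begin{gathered}\langle\Delta\hat f,\psi\rangle=\int_S(\Delta_Sf)\,\tilde\psi+O\big((h\|f\|_{H^2}+d\|f\|_{H^1})\|\nabla\tilde\psi\|\big),\\ \|\Delta\hat f\|\lesssim\|f\|_{H^2}+\tfrac dh\|f\|_{H^1}.\end{gathered}\tag{6}$$

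For the Dirac operator it suffices to consider real signals, because each channel of $ADx$ or $AD^*y$ is a linear combination of components of $D$ or $D^*$ applied to real channels. Put $\mathcal D=n\times\nabla$ on the mesh, and define $\mathcal D_S$ likewise on $S$. On a face, the hat function of vertex $j$ has gradient $n\times e_j/(2|f|)$. Hence
$$Dx=\mathcal D\tilde x,\qquad\int\psi\,D^*y\,d\mu=-\int y\,\mathcal D\tilde\psi\,d\mu,\qquad\int f\,\mathcal Dg\,d\mu=-\int g\,\mathcal Df\,d\mu.\tag{7}$$
The last identity holds for $f,g\in H^1$ by Stokes' theorem on each face, since the edge terms cancel.

Let $L$ be $\Delta$ (order $m=2$), or $D$ or $D^*$ (order $m=1$), and let $L'$ be its counterpart on $\tau(\mathcal M)$. Both are local and annihilate constants. The entries of $L$ are $O(h^{-m})$ and those of $L-L'$ are $O(\delta h^{-m})$. Therefore
$$\|Lx\|\lesssim h^{1-m}\|x\|_E,\qquad\|(L-L')x\|\lesssim\delta h^{1-m}\|x\|_E.\tag{8}$$

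## B Theorems 4.1 and 4.2

We treat two settings together, with primes marking the second run.

- *Deformation:* $\mathcal M'=\tau(\mathcal M)$, $h'=h$ and $\kappa=\delta$. Part (a) is the case $\tau=\mathrm{id}$.
- *Remeshing:* $\kappa$ is as in part (c). By symmetry, assume $h\le h'$.

For a bounded function $f$ on $S$, put
$$M_\ell f=\Big\|\sup_{B(\cdot,\ell)}|f|\Big\|,\qquad O_\ell f=\Big\|\operatorname*{osc}_{B(\cdot,\ell)}f\Big\|.$$
The radius $\ell$ is always below a sufficiently small constant.

Consider one output channel $y=\rho(z)$, $y'=\rho(z')$ of one layer. Suppose that the outputs are $s$-smooth. Suppose also that the inputs of the layer have bounded energy and differ by $O(\varepsilon)$ in norm, where $\kappa\le\varepsilon\le1$. We may assume that $\rho$ is not constant. The proof uses three lemmas.

**Lemma B.1.** *Let $u,w$ be bounded functions with $u^2\le uw$, and let $\ell\ge h$. There is a smooth $\phi$ with $\|\nabla^j\phi\|\lesssim\ell^{-j}$ and $\|\nabla^j\phi\|_\infty\lesssim\ell^{-1-j}$ for $j\le2$, such that*
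$$\|u\|\lesssim\int\phi w\,d\mu+O_{5\ell}u.$$
*The same inequality holds with the vertex samples $\hat\phi$ in place of $\phi$.*

**Lemma B.2.** *Let $s>1$.*

*(i) An $s$-smooth signal has bounded energy. Its oscillation on balls of radius $\ell\ge h$ is $O(\ell^a)$, where $a=a(S,\Lambda,s)\in(0,1)$.*

*(ii) If $\ell\ge\max(h',\kappa)$, $1\le N\le1/\ell$ and $0<\gamma<1$, then*
$$O_\ell(y-y')\lesssim_\gamma N\ell\,\|y-y'\|+N^{-s}+\kappa^\gamma.$$

**Lemma B.3.** *(i) For a Laplace layer, with $\ell\ge h'$ and $\phi$ as in Lemma B.1, we have $|\int\hat\phi\,(z-z')\,d\mu|\lesssim\ell^{-2}\varepsilon$. For the first layer in Theorem 4.1(b) and (c), the bound improves to $\ell^{-1}\kappa$.*

*(ii) For a Dirac layer, $|\int\phi\,(z-z')\,d\mu|\lesssim\varepsilon\|\phi\|_{H^1}$ for every $\phi\in H^1(S)$.*

### B.1 Proof of part (a) and Corollary 4.5

We claim that, in both settings,
$$\eta:=\|y-y'\|\lesssim\varepsilon^{s/(s+m)}.\tag{9}$$

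Let $s>1$ and put $\ell=\varepsilon^{1/(s+m)}\ge\kappa$. Since $\eta\lesssim1$, we may assume that $\ell$ is small.

If $\ell<h'$, we are in the deformation setting. Then (5) and (8) give $\eta\le\|z-z'\|\lesssim h^{-m}\varepsilon\le\ell^{-m}\varepsilon$, which is (9).

If $\ell\ge h'$, inequality (4) allows us to apply Lemma B.1 with $u=y-y'$ and $w=z-z'$. Together with the other two lemmas, it gives
$$\eta\lesssim\ell^{-m}\varepsilon+N\ell\,\eta+N^{-s}+\kappa^{s/(s+1)}.\tag{10}$$
Take $N=c/\ell$, with $c$ small enough that the second term is absorbed on the left. Each remaining term is $O(\varepsilon^{s/(s+m)})$.

It remains to treat a Dirac layer with $s=1$. Take $\phi=\tilde y-\tilde y'$, which is bounded in $H^1$. By (4), (5) and Lemma B.3(ii),
$$\eta^2\lesssim\int(y-y')(z-z')\,d\mu\lesssim\varepsilon+h'\|z-z'\|.$$
By (8), $\|z-z'\|$ is $O(\varepsilon/h)$ under deformation and $O(1)$ under remeshing. So $\eta^2\lesssim\varepsilon$, and (9) is proved.

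All feature maps have bounded energy by Lemma B.2(i), and $\varepsilon^{\theta_r}\ge\varepsilon$. We can therefore iterate (9), starting from $\varepsilon=\min(1,\|x-x'\|+\kappa)$:
$$\|x^R-x'^R\|\lesssim(\|x-x'\|+\kappa)^{\theta_1\Pi}.$$
This proves part (a) of both theorems, and the corollary. $\square$

### B.2 Proof of parts (b) and (c)

Only the first layer needs a better estimate.

In the Laplace model, Lemma B.3(i) gives (10) with $m=1$ and $\varepsilon=\kappa$. For radii $\ell<h'$, which occur only in (b), estimate (8) gives $\|z-z'\|\lesssim\kappa/h$. The argument above then yields $\|x^1-x'^1\|\lesssim\kappa^{s_1/(s_1+1)}$.

In the Dirac model, $\|x^1-x'^1\|\lesssim\kappa$. In (b) this is (8). In (c) it follows from the bounds $\|D\hat f-\mathcal D_Sf\|\lesssim\kappa\|f\|_{H^2}$ and $\|\hat f-f\|\lesssim\kappa\|f\|_{H^2}$, which hold by interpolation and (7).

Applying (9) to layers $2,\dots,R$ finishes the proof. $\square$

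### B.3 Proof of Lemma B.1

Let $\{p_j\}$ be a maximal $\ell$-separated subset of $S$. Take smooth cutoffs $\chi_j\ge0$ at scale $\ell$, equal to $1$ on $B(p_j,2\ell)$ and supported in $B(p_j,3\ell)$. Let $c_j$ be the number of least modulus in the closed convex hull of $u(B(p_j,4\ell))$.

Wherever $u\ne0$, the function $w$ has the same sign and at least the same modulus. Hence
$$c_jw\ge c_j^2\quad\text{on }B(p_j,4\ell).\tag{11}$$

Put $Z^2=\ell^2\sum c_j^2$ and $\phi=Z^{-1}\sum c_j\chi_j$, with $\phi=0$ if $Z=0$. The balls have bounded overlap, which gives the derivative bounds. Both $\chi_j$ and $\hat\chi_j$ equal $1$ on $B(p_j,\ell)$ and vanish outside $B(p_j,4\ell)$. By (11), both integrals in the lemma are therefore $\gtrsim Z$.

Finally, $|u(p)|\le|c_j|+\operatorname{osc}_{B(p,5\ell)}u$ for $p\in B(p_j,\ell)$. These balls cover $S$, so $\|u\|\lesssim Z+O_{5\ell}u$. $\square$

### B.4 Proof of Lemma B.2

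Steps 1 and 2 apply to regular meshes and their deformations. They also apply to $S$ itself, with $h=0$ and $\tilde f=f$.

*Step 1: local regularity.* Let $f$ be a vertex signal, and put $B_r=B(q,r)$ and $J(r)=\int_{B_r}|\nabla\tilde f|^2$. For small $r\ge h$, let $c$ be the mean of $\tilde f$ on $B_{4r}\setminus B_r$. Let $\chi$ be a $1/r$-Lipschitz cutoff, equal to $1$ on $B_{2r}$ and $0$ outside $B_{3r}$. We test $\Delta f$ against $\psi=\hat\chi\,(f-c)$.

The triangles whose vertices all have $\chi=1$ contribute at least a multiple of $J(r)$. Every other contributing triangle $T$ lies in the annulus and satisfies
$$\|\nabla\tilde\psi\|_{L^2(T)}\lesssim\|\nabla\tilde f\|_{L^2(T)}+r^{-1}\|\tilde f-c\|_{L^2(T)}.$$
Poincaré's inequality on the annulus and on the ball gives
$$J(r)\le C\big(J(4r)-J(r)\big)+Cr\|\Delta f\|_{L^2(B_{4r})}J(4r)^{1/2}.$$
By Young's inequality,
$$J(r)\le\tfrac{C+1/2}{C+1}J(4r)+C'r^2\|\Delta f\|^2_{L^2(B_{4r})}.$$
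For $r<h$ we have $J(r)\lesssim(r/h)^2J(2h)$, because $\tilde f$ is piecewise affine. Iterating, we find $\alpha=\alpha(S,\Lambda)\in(0,1)$ such that
$$J(r)\lesssim(r/\ell)^{2\alpha}\big(J(2\ell)+\ell^2\|\Delta f\|^2_{L^2(B_{2\ell})}\big)\qquad(r\le\ell,\ h\le\ell).$$

Morrey's lemma [15, Theorem 7.19] says that a bound $J(r)\le A^2r^{2\alpha}$ on all balls of a two-dimensional region implies oscillation $O(Ar^\alpha)$ on those balls. We apply it at scale $\ell$ and integrate over the center, and we also apply it at a fixed scale. This gives
$$O_\ell\tilde f\lesssim\ell\|\nabla\tilde f\|+\ell^2\|\Delta f\|\quad(\ell\ge h),\qquad[\tilde f]_{C^\alpha}\lesssim\|f\|+\|\Delta f\|.\tag{12}$$

*Step 2: high frequencies.* Fix an integer $k>s/2$, and put $G=(1+N^{-2}\Delta)^{-1}$ and $P=1-(1-G)^k$. Then $\|\Delta^{j/2}Pf\|\lesssim N^j\|f\|$ for $j\le2$. We claim that, for $\ell\ge h$ and $N\ell\lesssim1$,
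$$O_\ell\widetilde{Pf}\lesssim N\ell\|f\|,\qquad M_\ell(\tilde f-\widetilde{Pf})\lesssim N^{-s}|f|_s.\tag{13}$$

The first bound follows from (12). For the second, let $\nu\ge1$ be dyadic, and let $f_\nu$ be the spectral component of $(1-P)f$ with $1+\Delta\in[\nu^2,4\nu^2)$. It vanishes unless $\nu\lesssim1/h$, and
$$\|f_\nu\|\lesssim\min(1,\nu/N)^{2k}\nu^{-s}|f|_s.$$
At the scale $\ell'=\min(\ell,\max(h,1/\nu))$, estimate (12) gives $M_{\ell'}\tilde f_\nu\lesssim\|f_\nu\|$. Comparing areas of balls gives $M_\ell\lesssim(\ell/\ell')M_{\ell'}$. Hence $M_\ell\tilde f_\nu\lesssim(1+\nu\ell)\|f_\nu\|$. Since $1<s<2k$, summing over $\nu$ proves (13).

We can now prove (i). Estimate (13) at scale $1/N$ gives $\|(1-P)f\|_\infty\lesssim N^{1-s}|f|_s$. With (12), the oscillation on a ball of radius $\ell$ is $O(N^{1-s}+N^2\ell^\alpha)$. Choosing $N=\ell^{-\alpha/(s+1)}$ gives $a=\alpha(s-1)/(s+1)$.

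Spectral smoothness bounds the energy by dyadic summation. For samples of a function $f$ on $S$, use (12) and (13) with $N=1/h$, together with $\|\Delta_SPf\|\lesssim N\|f\|_{H^1}$. They give $O_hf\lesssim h$. Thus $\|\hat f-f\|\lesssim h$ and $\|\hat f\|_E\lesssim1+h^{-1}O_hf\lesssim1$.

*Step 3: comparison of low-pass filters.* Assume spectral smoothness. Choose as reference geometry $\mathcal M$ under deformation and $S$ under remeshing, and denote its filters by $G_0,P_0$. For a signal $g$ on either mesh and a signal $g_0$ on the reference, put $v=Gg$ and $b=G_0g_0$. We claim
$$\|v-b\|+N^{-1}\|\nabla(\tilde v-\tilde b)\|\lesssim\|g-g_0\|+\kappa\|\tilde g_0\|_{H^1}.\tag{14}$$

Let $\psi=v-\hat b$, where $\hat b=b$ under deformation. The equation for $v$ gives
$$\|\psi\|^2+N^{-2}\|\nabla\tilde\psi\|^2\lesssim\langle g-\hat b,\psi\rangle-N^{-2}\langle\Delta\hat b,\psi\rangle.$$

Under deformation, the right side vanishes when $g$ is replaced by $g_0$ and both forms by those of the reference. The forms differ by $O(\kappa)$, which gives (14).

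Under remeshing, normalize $\|g_0\|_{H^1}=1$. Then
$$\|b\|_{H^1}\le1,\quad\|b\|_{H^2}\lesssim N,\quad\|g_0-b\|\lesssim N^{-1},\quad\|\hat b-b\|\lesssim\kappa.$$
By (6) and $N^{-2}\Delta_Sb=g_0-b$, the right side equals
$$\langle g-\hat b,\psi\rangle-\int_S(g_0-b)\tilde\psi+O(\kappa N^{-1}\|\nabla\tilde\psi\|).$$
By (5), this is $\lesssim(\|g-g_0\|+\kappa)(\|\psi\|+N^{-1}\|\nabla\tilde\psi\|)$. Adding the interpolation error of $b$ proves (14).

Now let $f=y$ under deformation and $f=\tilde y$ under remeshing, and put $e=\widetilde{Py}-\widetilde{P_0f}$. The filter $P$ is a polynomial in $G$ without constant term, so iterating (14) gives $\|\nabla e\|\lesssim N\kappa$. Also $[e]_{C^\alpha}\lesssim N^2$ by (12).

If $\kappa=0$, then $e=0$. Otherwise, for $q\in B(p,2\ell)$, compare $e(q)$ with its averages on balls about $q$ of dyadic radii from $\kappa^{3/\alpha}$ to $\ell$, and then with its average on $B(p,4\ell)$. The first difference is $O(\kappa^3N^2)$. By Poincaré's inequality, each later difference is $O(\|\nabla e\|_{L^2(B(p,4\ell))})$. Since $N\le1/\ell\le1/\kappa$,
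$$O_{2\ell}e\lesssim\kappa^3N^2+\ell\log(1/\kappa)\,N\kappa\lesssim\kappa^\gamma.\tag{15}$$
The same holds for the second run.

*Step 4: conclusion.* Put $b=\widetilde{P_0f}$ and $b'=\widetilde{P_0f'}$. Then $y=\hat b+\hat e+(1-P)y$, and similarly for $y'$. By (13) and (15),
$$O_\ell(y-y')\lesssim O_\ell(\hat b-\hat b')+\kappa^\gamma+N^{-s},$$
$$O_{2\ell}(b-b')\lesssim N\ell\|f-f'\|\lesssim N\ell(\|y-y'\|+\kappa).$$

Under deformation the sample points coincide, so $O_\ell(\hat b-\hat b')\le O_{2\ell}(b-b')$. Under remeshing, the embedding $H^2\subset C^\gamma$, scaled to balls of radius $3\ell$, gives
$$M_\ell(\hat b-b)\lesssim(h/\ell)^\gamma\big(\ell\|b\|_{H^1}+\ell^2\|b\|_{H^2}\big)\lesssim\kappa^\gamma,$$
and likewise for $b'$. This proves (ii) for spectral smoothness.

For sampled smoothness, let $f,f'$ be the underlying functions on $S$. Under remeshing, the same argument applies with $e=0$. Under deformation, put $g=f-f'$. By (13) on $S$,
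$$O_\ell(y-y')\le O_{2\ell}g\lesssim N\ell\|g\|+N^{-s}.$$
Moreover $\|g\|\le\|y-y'\|+O_hg$. Applying (13) at scale $h$ and frequency $c/h$, with $c$ small, gives $\|g\|\lesssim\|y-y'\|+h^s$. Since $h\le1/N$, this proves (ii). $\square$

### B.5 Proof of Lemma B.3

*(i)* We first show that $\|z'\|_{L^1}\lesssim1$. Choose $t_1<t_2$ with $\rho(t_1)<\rho(t_2)$. By Lemma B.2(i), on every ball of a small fixed radius, $y'$ oscillates by less than $\rho(t_2)-\rho(t_1)$. On such a ball, either $z'\ge t_1$ throughout or $z'\le t_2$ throughout. For a smooth cutoff $0\le\chi\le1$ supported well inside the ball, it follows that
$$\langle\hat\chi,|z'|\rangle'\le|\langle\hat\chi,z'\rangle'|+C\lesssim1+\|\hat\chi\|_E\|x'\|_E\lesssim1.$$
A finite cover gives the claim.

Let $\hat\phi'$ be the samples of $\phi$ on $\mathcal M'$. Then
$$\int\hat\phi(z-z')\,d\mu=\big[\langle\hat\phi,z\rangle-\langle\hat\phi',z'\rangle'\big]+\int\hat\phi'z'\,(d\mu'-d\mu)+\int(\hat\phi'-\hat\phi)z'\,d\mu.$$
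The middle term is $O(\kappa\|\phi\|_\infty)=O(\kappa/\ell)$.

Under deformation, the last term vanishes. Replacing the forms of $\mathcal M'$ in the bracket by those of $\mathcal M$ costs $O(\kappa\|\hat\phi\|_E\|x'\|_E)=O(\kappa/\ell)$. What remains is
$$\langle\Delta\hat\phi,A(x-x')\rangle+\langle\hat\phi,B(x-x')\rangle.$$
This is $O(\ell^{-2}\varepsilon)$ by (6), because $d\le\Lambda h$. It is zero in the first layer of (b).

Under remeshing, the last term is $O(\kappa\|\nabla\phi\|_\infty)=O(\kappa\ell^{-2})$. By (5) and (6),
$$\langle\hat\phi,z\rangle=\int_S\big((\Delta_S\phi)Ax+\phi Bx\big)+O(\kappa\ell^{-2}),$$
and the same holds for the second run. So the bracket is $O(\ell^{-2}\varepsilon)$.

For the first layer of (c), apply (6) with $f=\bar x$ instead. Both terms in the bracket equal $\int_S\phi\,(A\Delta_S\bar x+B\bar x)+O(\kappa/\ell)$. Also $\|z'\|\lesssim\kappa/h'$ and $\|\hat\phi'-\hat\phi\|\lesssim h'/\ell$, so the last term is $O(\kappa/\ell)$.

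*(ii)* The skip term contributes $O(\varepsilon\|\phi\|)$. Let $\psi$ be the vertex signal of cell averages of $\phi$. Poincaré's inequality on vertex stars gives
$$\|\psi-\phi\|+\|\tilde\psi-\phi\|+h\|\nabla\tilde\psi\|\lesssim h\|\phi\|_{H^1}.$$
Moreover $\int\phi\,D^*x\,d\mu=\int\psi\,D^*x\,d\mu$. Hence (7) yields $|\int\phi\,Lx\,d\mu|\lesssim\|\phi\|_{H^1}\|x\|$ for $L=D,D^*$. Together with (8), this settles the deformation setting.

For remeshing, (7) gives $\int\phi\,Dx\,d\mu=-\int\tilde x\,\mathcal D\phi\,d\mu$. For $D^*$, write $\approx$ for equality up to $O(h\|\phi\|_{H^1}\|x\|_E)$. Then
$$\int\phi\,D^*x\,d\mu\approx-\int\tilde x\,\mathcal D\tilde\psi\,d\mu=\int\tilde\psi\,\mathcal D\tilde x\,d\mu\approx\int\phi\,\mathcal D\tilde x\,d\mu=-\int\tilde x\,\mathcal D\phi\,d\mu.$$
In both cases, the result is $-\int_Sx\,\mathcal D_S\phi+O(\kappa\|\phi\|_{H^1})$. The same holds for the second run, where changing $\mu'$ to $\mu$ costs $O(\kappa\|\phi\|)$ by (8). Subtracting the two runs proves (ii). $\square$

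## C Theorem 4.3

Let $S$ contain a planar neighborhood of a square $Q\subset\{p_3=0\}$. Take a smooth triangulation of $S$ in which $Q$ consists of two affine triangles. Uniform subdivision gives regular meshes of arbitrarily small size with vertices on $S$. On $Q$ they are square grids with diagonals parallel to $(1,1)$. In this appendix, $h$ denotes the grid step.

In the Laplace model, let $L=\Delta$, which is the five-point Laplacian on $Q$. In the Dirac model, let $L$ be the second spatial component of $D$ or $D^*$. By (7), it is a difference approximation of $\partial_1$ that is exact on affine functions.

Fix nonzero cutoffs $\zeta_{-1},\zeta_{-1/2},\zeta_0,\dots,\zeta_R$, with values in $[0,1]$ and supports in the interior of $Q$, each equal to $1$ near the support of the next. Put $t=p_1-p_2/2$.

### C.1 Proof of (a)

For small $\epsilon$, put
$$\epsilon_r=\epsilon^{\theta^r},\qquad N_r=\epsilon_r^{-1/s},\qquad\vartheta_r=N_rt,\qquad F_r=\epsilon_r\zeta_re^{i\vartheta_{r+1}},$$
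and take $h\simeq N_1^{-2}$. Note that $\epsilon_{r-1}N_r^m=\epsilon_r$.

We arrange that two fixed linear combinations of the channels of layer $r$ equal $\operatorname{Re}F_r$ and $\operatorname{Im}F_r$ in the first run, and vanish in the second. For $r=0$ these are two input channels. All other input channels are the same in both runs.

*Inductive step.* Layer $r$ can form the real and imaginary parts of $W=\iota^{-1}LF_{r-1}$, where $\iota=5/4$ for Laplace and $\iota=i$ for Dirac. Since $N_r\to\infty$ and $hN_r\to0$, for small $\epsilon$ we have
$$|W-\epsilon_r\zeta_{r-1}e^{i\vartheta_r}|\le\epsilon_r/8.\tag{16}$$

Choose smooth $2\pi$-periodic functions $\chi,\chi^+$, with values in $[0,1]$ and supports in $\{\cos>1/2\}$, such that $\sum_{j=0}^3\chi(\cdot-j\pi/2)=1$ and $\chi^+=1$ on $\operatorname{supp}\chi$. For $0\le j\le3$ and
$$g\in\{1,\ (1+\cos\vartheta_{r+1})/2,\ (1+\sin\vartheta_{r+1})/2\},$$
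define
$$\begin{aligned}w&=\operatorname{Re}(i^{-j}W),&\xi&=\zeta_{r-1/2}\,\chi^+(\vartheta_r-j\pi/2),\\ y&=\tfrac18\epsilon_r\zeta_r\,\chi(\vartheta_r-j\pi/2)\,g,\qquad&b&=y-\zeta_{r-1/2}w-2\epsilon_r(1-\xi).\end{aligned}$$

Where $\xi>0$, (16) gives $w\ge3\epsilon_r/8$. Where $\xi=0$, we have $y=0$ and $|w|\le2\epsilon_r$. So $b\le0$ everywhere. Moreover,
$$w+b=y-\big[2\epsilon_r(1-\xi)-(1-\zeta_{r-1/2})w\big],$$
and the bracket is nonnegative and vanishes where $y\ne0$. Therefore
$$\rho(w+b)=y,\qquad\rho(b)=0.$$

Supply $-b\ge0$ as an input channel in both runs, on faces or vertices as required. The skip weights carry it unchanged through ReLU to layer $r$. That layer then outputs the twelve functions $y$ in the first run, and zero in the second. Summing over $j$ gives $\epsilon_r\zeta_rg/8$, and hence $F_r$. This completes the induction.

The weights do not depend on $\epsilon$, and the width is $O(R)$. The inputs differ by $O(\epsilon)$, and the outputs by at least $c\,\epsilon^{\theta^R}$.

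*Smoothness.* Each $y$ or $b$ built for layer $r$ is a constant plus the samples of some $f\in C_c^\infty(Q)$ with
$$\|f\|_{C^k}\lesssim_kN_r^{k-s}\quad\text{for all }k.\tag{17}$$
For $\Delta$ and $D^*$ this holds because the stencils are translation invariant. For $D$, the operator $L$ is the difference quotient along the horizontal edge of each face. The function $t$ has the same value at the midpoint of that edge and at the barycenter. So on $\operatorname{supp}\zeta_{r-1/2}$, the signal $W$ consists of the barycenter samples of $\epsilon_r\frac{\sin(N_rh/2)}{N_rh/2}e^{i\vartheta_r}$, and (17) holds again.

Take $2k\ge s$. By (17), the tail at frequency $N$, on the mesh or on $S$, is at most a constant times
$$\min(N_r^{-s},\,N^{-2k}N_r^{2k-s})\le N^{-s}.\tag{18}$$
All energies are bounded as well. Thus (H) holds uniformly in $\epsilon$.

*Coefficient decay.* In the Laplace model, replace $\vartheta_r$ by
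$$N_rt+\sum_{q\in\mathbb Z^2}U_{r,q}\,\omega(\sigma N_rp-q).$$
Here the $U_{r,q}$ are independent and uniform on $[0,2\pi]$, and $\omega\in C_c^\infty(\mathbb R^2)$ equals $1$ on $[0,1]^2$. For a small fixed $\sigma>0$, estimates (16) and (17) still hold. Each $\vartheta_r(p)$ is now uniform modulo $2\pi$.

Let $f$ be a channel built for layer $r$, counting $F_0$ with layer $1$. Let $e_k$ be an eigenvector of $\Delta$ from an orthonormal eigenbasis, and put $\nu=(1+\lambda_k)^{1/2}\simeq k^{1/2}$. Write $\mathbb E$ for the average over $U_{r,\cdot}$ alone. Then $\mathbb Ew=0$, so $\|\mathbb Ef\|_{C^j}\lesssim\epsilon_rN_{r+1}^j=N_{r+1}^{j-s-2}$. As in (18), this gives $|\langle\mathbb Ef,e_k\rangle|\lesssim\nu^{-s-2}$.

Split $\langle f-\mathbb Ef,e_k\rangle$ over squares $T$ of side $1/N_r$. The terms are centered and bounded by $CN_r^{-s-1}\|e_k\|_{L^2(T)}$. They fall into boundedly many families of independent variables. Hoeffding's inequality, with a union bound over the channels and the $O(N_1^4)$ eigenvectors, gives a realization for which
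$$|\langle f-\mathbb Ef,e_k\rangle|\lesssim N_r^{-s-1}\log N_r\quad\text{for all }f,k.$$

Choose $\gamma>0$ with $2\beta(1+\gamma)<s+1$. For $\nu\le N_r^{1+\gamma}$, the two bounds give $|\langle f,e_k\rangle|\lesssim\nu^{-2\beta}$. For larger $\nu$, (17) gives $|\langle f,e_k\rangle|\lesssim_j(N_r/\nu)^{2j}$, which is $O(\nu^{-2\beta})$ for large $j$. $\square$

### C.2 Proof of (b)

*Laplace model.* Let $\tau(p)=p+(\operatorname{Re}F_0,\operatorname{Im}F_0,0)$, with the displacement cut off in $p_3$ so that the rest of the mesh is fixed. Then $\delta\lesssim\epsilon N_1=\epsilon_1^{(s+1)/s}$. In both runs, replace the input $F_0$ by the real and imaginary parts of
$$X=\zeta_{-1}(p_1+ip_2)+F_0,\qquad Y=\Delta\big(\zeta_{-1}(p_1+ip_2)\big).$$

On $\mathcal M$ we have $\Delta X-Y=\Delta F_0$. On $\tau(\mathcal M)$ we have $\Delta'X-Y=0$. Indeed, near $\operatorname{supp}\zeta_0$, the signal $Y$ vanishes and $X$ is the position on a planar mesh, which its cotangent Laplacian annihilates. Elsewhere the mesh has not moved. The construction of (a) therefore applies, and the outputs differ by at least
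$$c\,\epsilon_1^{\theta^{R-1}}\gtrsim\delta^{\frac s{s+1}\theta^{R-1}}.$$

The carried channels are also spectrally smooth on $\tau(\mathcal M)$. Choose an integer $k$ with $s\le2k\le s+2$, so that $F_0$ is bounded in $C^{2k}$. On $Q$ we can write $\Delta'=c_0\sum_e\partial_e^*c_e\partial_e$, where the $\partial_e$ are the difference quotients in the three edge directions. The coefficients are smooth functions of the first difference quotients of $\tau$. Their difference quotients up to order $2k-1$ are therefore bounded. The product rule gives $\|\Delta'^k\hat f\|\lesssim\|f\|_{C^{2k}}$, and (18) follows.

*Dirac model.* We use a different first layer, which will also serve in (c). Suppose that layer can form a signal $w$ with $|w|\le C_0$ in both runs, and that on $\operatorname{supp}\zeta_0$ it equals $\epsilon_1$ in the first run and $0$ in the second. For each of the three functions $g$, put
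$$y=\epsilon_1\zeta_1g,\qquad b=y-\epsilon_1-C_0(1-\zeta_0).\tag{19}$$
Then $\rho(w+b)$ equals $y$ in the first run and $0$ in the second. The induction of (a) continues from layer $2$, provided $hN_2\to0$.

Take $\tau=(1+\delta)\,\mathrm{id}$, so that $D'=D/(1+\delta)$. Then $w=L(\zeta_{-1}p_1)-1/(1+\delta)$ has the required property with $\epsilon_1=\delta/(1+\delta)$. The outputs differ by at least $c\,\delta^{\theta^{R-1}}$. $\square$

### C.3 Proof of (c)

Use grid step $h$ in the first run and $h/2$ in the second. Apply (19) with
$$w=-\Delta(\zeta_{-1}p_1^4)-12p_1^2-h^2/2,\qquad\epsilon_1=3h^2/2$$
in the Laplace model, and with
$$w=L(\zeta_{-1}t^3)-3t^2-h^2/16,\qquad\epsilon_1=3h^2/16$$
in the Dirac model. Here $N_2\simeq h^{-2/(s+m)}$, so $hN_2\to0$.

The later biases $b$ are smooth functions that are nonpositive on all of $S$, so they can be sampled on either mesh. By (17), all inputs are bounded in $H^2$ when $s\ge2$. Since $\kappa\simeq h$, the outputs differ by at least $c\,\kappa^{2\theta^{R-1}}$. $\square$

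### C.4 Proof of (d)

Let $\ell\to0$ and $h\simeq\ell e^{-1/\ell^2}$. Take a maximal $\ell$-separated set of vertices $\{p_j\}$, and let $y$ be the samples of
$$\min\big(1,\ \ell^2\log_+(\operatorname{dist}(\cdot,\{p_j\})/h)\big).$$
Then $y(p_j)=0$, $\|y\|\gtrsim1$ and $\|y\|_E^2\lesssim1+\ell^2\log(\ell/h)\lesssim1$.

Assign each vertex to a nearest $p_j$. Define $z$ by changing $y$ at each $p_j$ to the nonpositive value that gives its group mean zero. Let $x$ be the mean-zero solution of $\Delta x=z$. Then $\rho(\Delta x)=y$, and $|\langle z,f\rangle|\lesssim O_{3\ell}\tilde f$ for every vertex signal $f$.

The discrete Sobolev inequality [14, §4.9] states that
$$\operatorname*{osc}_{B(q,3\ell)}\tilde f\lesssim\log^{1/2}(\ell/h)\,\|\nabla\tilde f\|_{L^2(B(q,4\ell))}.$$
It gives $|\langle z,f\rangle|\lesssim\|\nabla\tilde f\|$, so $\|x\|_E\lesssim1$. On the other hand, (12) and the spectral gap give $|\langle z,f\rangle|\lesssim\ell\|\Delta f\|$, so $\|x\|\lesssim\ell$. The distance between the inputs $x$ and $0$ thus tends to zero, while their outputs $y$ and $0$ stay apart. $\square$

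## D Proof of Proposition 4.4

The pre-activations $z,z'$ are $(s-2)$-smooth, and $s-2>1$. In particular they are bounded in $L^1$, which was the only use of monotonicity in Lemma B.3(i). By Lemma B.2(i), $w=z-z'$ oscillates by $O(h'^a)$ on balls of radius $h'$, where $a=a(S,\Lambda,s-2)$.

We modify Lemma B.1, using only $|u|\le|w|$. If $w$ has a constant strict sign on $B(p_j,4\ell)$, give $c_j$ that sign. Otherwise, by connectedness, $|w|\lesssim h'^a$ somewhere on the ball. Then $|c_j|\lesssim h'^a$, and we replace $c_j$ by $0$. Inequality (11) now holds, so the lemma holds with an extra term $h'^a$.

With $\theta=s/(s+2)$, the proof of (9) gives
$$\eta\lesssim\varepsilon^\theta\quad\text{if }\varepsilon<h'^{\,s+2},\qquad\qquad\eta\lesssim\varepsilon^\theta+h'^a\quad\text{otherwise}.$$

Iterate this over the layers. At the first layer where $\varepsilon\ge h'^{\,s+2}$, use the bound $\eta\lesssim\varepsilon^{a/(s+2)}=\varepsilon^{\theta a/s}$. This new value of $\varepsilon$ is at least $h'^a$, so the extra term is dominated by $\varepsilon^\theta$ in every later layer. The factor $c=a/s$ is therefore lost at most once. $\square$
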